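# An Elementary Proof of the Consistency Characterization for Generalized Outcome Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia (2014) characterized the *generalized outcome scoring rules (GOSRs)* that are consistent estimators for a given ranking model. The original proof uses the multivariate central limit theorem, the Levy–Desplanques theorem, and the Berry–Esseen theorem. We prove the same characterization, under the same hypotheses, using only the inequalities of Chebyshev and Cauchy–Schwarz. Necessity follows from a small change in the distribution of votes, and sufficiency from a one-line bound on the probability of a tie. The $O(n^{-0.5})$ convergence rate and the characterization of GOSRs that are consistent for *some* model are short corollaries.

## 1 Introduction

When votes are noisy observations of a ground truth, a voting rule is a statistical estimator. The least we can ask of it is *consistency*: its probability of error should vanish as the number of agents grows. The Condorcet Jury Theorem [2] establishes this for the majority rule over two alternatives, and its modern proof is one application of Chebyshev's inequality.

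Xia [6, Theorem 1] extended this result to a necessary and sufficient condition for all GOSRs and all ranking models with full support. A GOSR assigns a score vector to each vote, adds up the vectors, and chooses the outcome from the order of the components of the sum. Positional scoring rules, Copeland, maximin, and STV are examples. Informally, the theorem says that a GOSR is consistent exactly when it outputs the ground truth for every realizable way of breaking the ties among the *expected* scores.

If the expected scores are distinct, Chebyshev's inequality is again enough. The difficulty lies in the ties, about which two facts must be proved. We give a direct argument for each.

1. *Every realizable tie-breaking has probability bounded away from zero.* We move the distribution of each vote by $O(n^{-0.5})$, so that the desired order has probability at least $1/2$. By Cauchy–Schwarz, it must already have had constant probability.
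2. *Actual ties are rare.* If $S_n$ is a sum of $n$ independent copies of a mean-zero variable $X$, then symmetry among the agents gives $(n+1)\,E|X|\cdot\Pr(S_n=0)\le E|S_{n+1}|$. The right-hand side is $O(\sqrt n)$.

Every probability in the proof is a finite sum, and the constants are explicit.

### 1.1 Related Work

The characterization, the notion of a neighborhood, and the reduction to the two facts above are due to Xia [6], building on the generalized scoring rules of Xia and Conitzer [10]. For the first fact, Xia removes a coordinate from the histogram of votes, computes the covariance matrix, proves it nonsingular by the Levy–Desplanques theorem, and applies the multivariate central limit theorem to a suitable box. For the second, Xia applies the Berry–Esseen theorem. One can shorten that route by allowing degenerate Gaussian limits, but both facts then rest on the central limit theorem. Our proof uses no normal approximation. The framework was later extended to other vote and decision spaces in [7], whose proofs we have not examined.

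Mossel, Procaccia, and Rácz [4] described generalized scoring rules by hyperplanes and studied coalitions of size $\Theta(\sqrt n)$. Xia [8, 9] estimated the probability that a random histogram satisfies a system of linear constraints with an integer matrix. Those results give finer information than we need and have more involved proofs. The scores in the present paper may be arbitrary real numbers.

Both of our tools have classical origins. The change of measure is the usual $\chi^2$ argument from lower bounds in statistics; see [5, Chapter 2]. Our perturbation is a random counterpart of the construction in [6, Lemma 2], which adds $\lfloor\sqrt n\rfloor$ copies of a tie-breaking profile. The bound on ties is an instance of the concentration-inequality technique in Stein's method [1, Chapter 3], with the sign function as the test function. Our contribution is to show that these two short calculations suffice for the theorem.

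## 2 Preliminary

Let $\mathcal L(\mathcal C)$ be the set of linear orders over a finite set $\mathcal C$ of alternatives. A *vote* is an element of $\mathcal L(\mathcal C)$, and a *profile* is a nonempty finite sequence of votes. For a distribution $\rho$ over votes, $\Pr_\rho$ refers to a profile $P_n$ of $n$ independent votes drawn from $\rho$. The probability of $P=(V_1,\dots,V_n)$ is written $\rho(P)=\prod_k\rho(V_k)$.

A *parametric ranking model* $\mathcal M=(\mathcal O,\vec\pi)$ consists of a set $\mathcal O$ of outcomes and a distribution $\pi_o$ over votes for each $o\in\mathcal O$. As in [6], each $\pi_o$ is positive everywhere.

**Definition 1** *A mapping $T$ from profiles to $\mathcal O$ is* consistent *w.r.t. $\mathcal M$ if $\Pr_{\pi_o}(T(P_n)=o)\to1$ as $n\to\infty$, for every $o\in\mathcal O$.*

## 3 Generalized Outcome Scoring Rules

The next two definitions are from [6]. Let $f:\mathcal L(\mathcal C)\to\mathbb R^K$. We extend $f$, and every other score function on votes, to profiles and distributions by
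$$f(P)=\sum_{V\in P}f(V),\qquad f(\rho)=\sum_V\rho(V)f(V).$$
For a profile or distribution $x$, let $\mathrm{Order}_f(x)$ be the total preorder on $\{1,\dots,K\}$ that ranks $i$ weakly above $j$ when $[f(x)]_i\ge[f(x)]_j$.

**Definition 2 (GOSR)** *Let $g$ map total preorders on $\{1,\dots,K\}$ to $\mathcal O$. The rule determined by $f$ and $g$ is $\mathrm{GOS}_{(f,g)}(P)=g(\mathrm{Order}_f(P))$.*

**Definition 3 (Neighborhood)** *Let $\mathrm{PL}(f)$ be the set of linear orders that equal $\mathrm{Order}_f(Q)$ for some profile $Q$. Write $\unrhd\oplus\rhd$ for the linear order that keeps the strict comparisons of the preorder $\unrhd$ and resolves its ties by the linear order $\rhd$. The* neighborhood *of a distribution $\pi$ is*
$$\mathrm{Nbr}_f(\pi)=\{\mathrm{Order}_f(\pi)\oplus\rhd\ :\ \rhd\in\mathrm{PL}(f)\}.$$

For $i\ne j$, we call $d_{ij}(V)=[f(V)]_i-[f(V)]_j$ a *margin*. The signs of the margins determine $\mathrm{Order}_f$. We keep the standing assumption of [6] that no component is redundant, which means that no margin is identically zero. The case $K=1$ is trivial, so let $K\ge2$. Multiplying $f$ by a positive constant changes no order, so we may assume that $|d(V)|\le1$ for all margins $d$ and votes $V$.

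Under any distribution $\rho$, the sum $d(P_n)$ has mean $n\,d(\rho)$ and variance at most $n$. Hence Chebyshev's inequality gives
$$\Pr\nolimits_\rho\big(d(P_n)\le0\big)\le\frac1{n\,d(\rho)^2}\qquad\text{whenever }d(\rho)>0.\tag{1}$$

The following is a quantitative form of [6, Lemma 1].

**Lemma 1** *Let $\pi$ be a distribution over votes with $p=\min_V\pi(V)>0$.*

*(a) For each $\rhd\in\mathrm{Nbr}_f(\pi)$ there is a constant $t>0$ such that $\Pr_\pi(\mathrm{Order}_f(P_n)=\rhd)\ge\frac14e^{-t/p}$ for all $n\ge t$.*

*(b) $\Pr_\pi(\mathrm{Order}_f(P_n)\notin\mathrm{Nbr}_f(\pi))=O(n^{-0.5})$.*

**Proof: Part (a).** Let $D=\{d_{ij}:i\rhd j\}$. Let $A$ be the set of profiles of $n$ votes whose order is $\rhd$, that is, on which every $d\in D$ is positive.

Write $\rhd=\mathrm{Order}_f(\pi)\oplus\mathrm{Order}_f(Q)$, and let $q$ be the distribution of a uniformly chosen vote of the profile $Q$. Each $d\in D$ has either $d(\pi)>0$, or $d(\pi)=0$ and $d(q)>0$. We can therefore fix a small $\eta>0$ such that the distribution $\sigma=(1-\eta)\pi+\eta q$ has $d(\sigma)>0$ for all $d\in D$. Set
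$$t=2\sum_{d\in D}d(\sigma)^{-2},\qquad\varepsilon=\sqrt{t/n},\qquad\rho=(1-\varepsilon)\pi+\varepsilon\sigma.$$
For $n\ge t$, $\rho$ is a distribution, and $d(\rho)\ge\varepsilon\,d(\sigma)$ for all $d\in D$. By (1) and the union bound,
$$\Pr\nolimits_\rho(A)\ge1-\sum_{d\in D}\frac1{n\varepsilon^2d(\sigma)^2}=\frac12.$$

To return to $\pi$, expand the square:
$$\sum_V\frac{\rho(V)^2}{\pi(V)}=(1-\varepsilon)^2+2\varepsilon(1-\varepsilon)+\varepsilon^2\sum_V\frac{\sigma(V)^2}{\pi(V)}\le1+\frac{\varepsilon^2}p.$$
With $P$ ranging over profiles of $n$ votes, Cauchy–Schwarz now gives
$$\frac14\le\Big(\sum_{P\in A}\rho(P)\Big)^2\le\Pr\nolimits_\pi(A)\sum_P\frac{\rho(P)^2}{\pi(P)}=\Pr\nolimits_\pi(A)\Big(\sum_V\frac{\rho(V)^2}{\pi(V)}\Big)^n\le\Pr\nolimits_\pi(A)\,e^{t/p}.$$

**Part (b).** Suppose that $\mathrm{Order}_f(P_n)$ is linear and keeps the strict comparisons of $\mathrm{Order}_f(\pi)$. Then it lies in $\mathrm{PL}(f)$ and equals $\mathrm{Order}_f(\pi)\oplus\mathrm{Order}_f(P_n)$, so it lies in $\mathrm{Nbr}_f(\pi)$. Thus the order can miss the neighborhood only if one of the finitely many margins $d$ falls into one of two cases.

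*Case 1: $d(\pi)>0$ and $d(P_n)\le0$.* By (1), this has probability $O(n^{-1})$.

*Case 2: $d(\pi)=0$ and $d(P_n)=0$.* Draw $n+1$ independent votes $V_k$ from $\pi$, and put $X_k=d(V_k)$ and $S_k=X_1+\dots+X_k$. Then $EX_1=0$. Also $E|X_1|>0$, because $d$ is not identically zero and $\pi$ is positive everywhere.

Let $\operatorname{sgn}0=0$. Since $\operatorname{sgn}$ is nondecreasing, the variable $X_{n+1}(\operatorname{sgn}S_{n+1}-\operatorname{sgn}S_n)$ is nonnegative. It equals $|X_{n+1}|$ when $S_n=0$. Therefore
$$E|X_1|\cdot\Pr(S_n=0)\le E\big[X_{n+1}(\operatorname{sgn}S_{n+1}-\operatorname{sgn}S_n)\big]=\frac{E|S_{n+1}|}{n+1}\le\sqrt{\frac{EX_1^2}{n+1}}.\tag{2}$$
For the equality, note that $E[X_{n+1}\operatorname{sgn}S_n]=0$ by independence, while the $n+1$ numbers $E[X_k\operatorname{sgn}S_{n+1}]$ are equal by symmetry and add up to $E|S_{n+1}|$. The last step is Cauchy–Schwarz with $ES_{n+1}^2=(n+1)EX_1^2$. So Case 2 has probability $O(n^{-0.5})$. □

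## 4 GOSRs as Consistent Estimators

The characterization follows at once.

**Theorem 1 ([6, Theorem 1])** *The rule $\mathrm{GOS}_{(f,g)}$ is consistent w.r.t. $\mathcal M=(\mathcal O,\vec\pi)$ if and only if $g(\rhd)=o$ for every $o\in\mathcal O$ and every $\rhd\in\mathrm{Nbr}_f(\pi_o)$.*

**Proof:** If the condition holds, an error under $\pi_o$ requires $\mathrm{Order}_f(P_n)\notin\mathrm{Nbr}_f(\pi_o)$. The probability of this tends to $0$ by Lemma 1(b). If instead $g(\rhd)\ne o$ for some $\rhd\in\mathrm{Nbr}_f(\pi_o)$, then by Lemma 1(a) the error probability under $\pi_o$ is at least a positive constant for all large $n$. □

This completes the proof of the main theorem. It also shows that every consistent GOSR has error probability $O(n^{-0.5})$, which is the rate in [6, Theorem 2].

To make the rate explicit, let $p_{min}=\min_{o,V}\pi_o(V)$ and $s_{max}=\max_{V,i}|[f(V)]_i|$. Let $d_{min}$ be the least positive value of $d(\pi_o)$ over all margins $d$ and outcomes $o$, or $\infty$ if there is none.

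**Corollary 1** *If $\mathrm{GOS}_{(f,g)}$ is consistent w.r.t. $\mathcal M$, then for all $o\in\mathcal O$ and $n\ge1$,*
$$\Pr\nolimits_{\pi_o}\big(\mathrm{GOS}_{(f,g)}(P_n)\ne o\big)\le2K\exp\Big(-\frac{n\,d_{min}^2}{8s_{max}^2}\Big)+\frac{\binom K2}{\sqrt{2p_{min}(n+1)}}.$$

**Proof:** By Theorem 1, an error requires Case 1 or Case 2 above, with $\pi=\pi_o$.

In Case 1, some component of $f(P_n)/n$ is at least $d_{min}/2$ away from its mean. Hoeffding's inequality [3] states that an average of $n$ independent variables in $[-s,s]$ is at least $a$ away from its mean with probability at most $2\exp(-na^2/(2s^2))$. Summing over the components gives the first term.

In Case 2, let $h=\max_V|d(V)|$. The positive and negative parts of $X_1$ have equal means, so $E|X_1|\ge2p_{min}h$. Hence $EX_1^2\le h\,E|X_1|\le(E|X_1|)^2/(2p_{min})$. Substituting in (2) and summing over unordered pairs of components gives the second term. □

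The constants differ from those printed in [6]. In particular, the exponential term there has prefactor $K$ and has $d_{min}$ in place of $d_{min}^2$. The square is what Hoeffding's inequality yields, and it makes the bound invariant under rescaling $f$.

**Corollary 2 ([6, Theorem 4])** *The rule $\mathrm{GOS}_{(f,g)}$ is consistent w.r.t.* some *parametric ranking model if and only if $g$ maps $\mathrm{PL}(f)$ onto $\mathcal O$.*

**Proof:** The "only if" direction: under $\pi_o$, with probability tending to $1$, the outcome is $o$ and, by Lemma 1(b), $\mathrm{Order}_f(P_n)$ is linear. So some profile has both properties.

The "if" direction: for each $o$, choose a profile whose order $\rhd_o$ is linear and satisfies $g(\rhd_o)=o$. Mix its empirical distribution with a sufficiently small positive weight on the uniform distribution. The result $\pi_o$ is positive everywhere and still has order $\rhd_o$. Then $\mathrm{Nbr}_f(\pi_o)=\{\rhd_o\}$, and Theorem 1 applies. □

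## 5 Minimax Estimators for Neutral Models

The minimax theorem of [6] is independent of the results above. We include it for completeness and claim no new idea: the proof is Xia's symmetry argument, with the textbook lemma on Bayesian estimators of constant risk written out.

Let $\mathcal O$ be finite and let $L:\mathcal O\times\mathcal O\to\mathbb R$ be a loss function. In a *neutral* model, the permutations $M$ of $\mathcal C$ act transitively on $\mathcal O$, with $\pi_{Mo}(MV)=\pi_o(V)$ and $L(Mo,Ma)=L(o,a)$. Fix $n$, and let $P$ range over profiles of $n$ votes. The risk of a possibly randomized estimator $T$ is $R(o,T)=\sum_P\pi_o(P)\,E\,L(o,T(P))$. The *uniform Bayesian estimator* $T_U$ outputs a uniformly random minimizer $a$ of $B(P,a)=\sum_o\pi_o(P)L(o,a)$.

**Theorem 2 ([6, Theorem 5])** *In a neutral model, $T_U$ minimizes $\max_oR(o,T)$ over all estimators $T$.*

**Proof:** Neutrality gives $B(MP,Ma)=B(P,a)$, so $T_U(MP)$ is distributed as $MT_U(P)$. Hence $R(Mo,T_U)=R(o,T_U)$, and by transitivity this risk is a constant $r$. For every $T$,
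$$\sum_oR(o,T)=\sum_PE\,B(P,T(P))\ge\sum_P\min_aB(P,a)=\sum_oR(o,T_U)=|\mathcal O|\,r.$$
So $R(o,T)\ge r$ for some $o$. □

## 6 Future Work

Lemma 1 uses nothing about the set of votes except that it is finite. Theorem 1 therefore holds unchanged for approval ballots and partial orders. We have not optimized the constant in Lemma 1(a), and it would be useful to know how the best constant depends on the number of alternatives for common voting rules.
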